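\documentclass[12pt]{article}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oV}{\overline V}
\newcommand{\oW}{\overline W}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Full large-deviation principles in entropic optimal transport with log-concave marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For noncompact marginals, entropic optimal transport plans are never exponentially tight, and the large-deviation upper bound of Bernton, Ghosal, and Nutz can fail on closed sets. We prove that, for the quadratic cost, a full large-deviation principle (LDP) nevertheless holds for every pair of log-concave densities on \(\R^d\). The principle follows from two-sided Gaussian-type bounds on the density of the plan, which hold on the whole interior of its support, for every value of the regularisation, and with an absolute constant. No smoothness or strong convexity is assumed. We also obtain the full LDP when only one marginal is log-concave and the tails are light enough, for example from a Gaussian to an arbitrary compactly supported measure. The main tool is a convexity property of relative entropy along the Gibbs sampler of the plan.
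\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Let \(\mu,\nu\) be probability measures on \(\R^d\) with finite second moments, and let \(\Pi(\mu,\nu)\) be the set of their couplings. We consider entropic optimal transport with the cost \(C(x,y)=\frac12|x-y|^2\). For \(\eps>0\), let \(P_\eps\) be the unique minimiser over \(\Pi(\mu,\nu)\) of
\[
P\longmapsto\int C\,dP+\eps\,\KL(P\|\mu\otimes\nu),
\]
where \(\KL\) denotes relative entropy. If \(\mu\) has a density, then \(P_\eps\) converges weakly, as \(\eps\downarrow0\), to the unique optimal plan \(P^\star\). Put \(\Gamma:=\supp(P^\star)\). Bernton, Ghosal, and Nutz (BGN) introduced a rate \(I_\Gamma\), recalled in \eqref{eq:BGN} below, and proved that
\begin{equation}\label{eq:upper}
\limsup_{\eps\downarrow0}\eps\log P_\eps(F)\le-\inf_F I_\Gamma
\end{equation}
for compact sets \(F\) \cite[Cor.~4.3]{BGN}. They asked how compactness can be relaxed. The usual method is unavailable, since exponential tightness fails as soon as one marginal has unbounded support \cite[Prop.~2.6]{Gwozdz}. Gw\'o\'zd\'z \cite[Thms.~1.1 and~1.2]{Gwozdz} constructed a continuous cost and marginals for which \eqref{eq:upper} fails on a closed set and no full LDP exists. That paper leaves open which intrinsic hypotheses give \eqref{eq:upper} for all closed sets without exponential tightness \cite[App.~A]{Gwozdz}. We show that, for the quadratic cost, log-concavity of the marginals is such a hypothesis.

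We call \(\mu\) \emph{log-concave} if \(\mu=e^{-V}dx\) with \(V:\R^d\to(-\infty,\infty]\) convex and lower semicontinuous. We then write \(\oV:=V-\min V\), let \(\Omega_\mu\) be the interior of \(\supp(\mu)\), and let \(\sigma_\mu^2\) be the trace of the covariance matrix of \(\mu\). If \(\nu=e^{-W}dy\) is log-concave, we define \(\oW,\Omega_\nu,\sigma_\nu\) in the same way.

Throughout, \(\mu\) is log-concave. By Brenier's theorem \cite{Brenier}, \(P^\star=(\mathrm{id},\nabla\varphi)_\#\mu\) for a lower semicontinuous convex function \(\varphi\). We take \(\varphi=+\infty\) outside \(\supp(\mu)\), which determines \(\varphi\) up to a constant, and we denote its Legendre transform by \(\psi\). The \emph{duality gap} is
\[
I(x,y):=
\begin{cases}
\varphi(x)+\psi(y)-x\cdot y,&(x,y)\in\supp(\mu)\times\supp(\nu),\\
+\infty,&\text{otherwise}.
\end{cases}
\]
It is nonnegative and lower semicontinuous, and it vanishes on \(\Gamma\). By a full LDP we mean the upper bound for all closed sets and the lower bound for all open sets, at speed \(1/\eps\) and with a lower semicontinuous rate.

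\begin{theorem}[Full LDP without exponential tightness]\label{thm:ldp}
Let \(\mu\) be log-concave, and assume one of the following.
\begin{enumerate}[label=\textup{(\Alph*)},leftmargin=2.4em]
\item\label{A} The measure \(\nu\) is log-concave.
\item\label{B} There are \(c_1>0\) and \(p,q\in(1,\infty)\) with \(\frac1p+\frac1q<1\) such that
\[
\int e^{c_1|x|^p}d\mu+\int e^{c_1|y|^q}d\nu<\infty.
\]
\end{enumerate}
Then, for every Borel set \(E\subset\R^d\times\R^d\),
\begin{equation}\label{eq:borel}
\lim_{\eps\downarrow0}\eps\log P_\eps(E)=-\essinf_E I,
\end{equation}
where the essential infimum refers to \(\mu\otimes\nu\). In particular, \eqref{eq:upper} holds for every closed set, and \((P_\eps)\) satisfies a full LDP on \(\R^d\times\R^d\) whose rate equals \(I\) \(\mu\otimes\nu\)-almost everywhere. Under \ref{A}, the rate is \(I\) itself, and \(I=I_\Gamma\) on \(\supp(\mu)\times\supp(\nu)\).
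\end{theorem}

In case \ref{B}, the measure \(\nu\) may be singular and may have disconnected support. This case covers a Gaussian \(\mu\) with any compactly supported \(\nu\), and the uniform measure on a convex body with any sub-Gaussian \(\nu\). Case \ref{A} is a consequence of the following nonasymptotic result.

\begin{theorem}[Global two-sided bounds]\label{thm:bounds}
There is an absolute constant \(\kappa\) with the following property. Let \(\mu=e^{-V}dx\) and \(\nu=e^{-W}dy\) be log-concave on \(\R^d\), let \(\eps>0\), and let \(p_\eps\) be the continuous Lebesgue density of \(P_\eps\) on \(\Omega_\mu\times\Omega_\nu\).
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item For all \((x,y)\in\Omega_\mu\times\Omega_\nu\), with \(N:=1+d+\sigma_\mu\sigma_\nu/\eps+\oV(x)+\oW(y)\),
\begin{equation}\label{eq:two-sided}
N^{-\kappa d}\,e^{-V(x)-W(y)}\ \le\ p_\eps(x,y)\,e^{I(x,y)/\eps}\ \le\ N^{\kappa d}\,e^{-\min V-\min W}.
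\end{equation}
\item For all \(t\ge0\),
\begin{equation}\label{eq:tail-quant}
P_\eps(I\ge t)\le\Big(1+d+\frac{\sigma_\mu\sigma_\nu+t}{\eps}\Big)^{\kappa d}e^{-t/\eps}.
\end{equation}
\end{enumerate}
\end{theorem}

In terms of the Schr\"odinger potentials \(\varphi_\eps,\psi_\eps\) of \eqref{eq:density}, the bounds \eqref{eq:two-sided} read
\begin{equation}\label{eq:potentials}
-\oV(x)-\oW(y)-\kappa d\log N
\le\frac{(\varphi_\eps-\varphi)(x)+(\psi_\eps-\psi)(y)}{\eps}
\le\kappa d\log N.
\end{equation}
For the uniform measures on two arbitrary convex bodies, this is convergence of the potentials at rate \(\eps\log(1/\eps)\), uniformly up to the boundary. An exponent proportional to \(d\) is necessary in \eqref{eq:two-sided}: for two standard Gaussians, \(I(0,0)=0\) and \(p_\eps(0,0)\sim(2\pi)^{-d}\eps^{-d/2}\).

\subsection{Idea of the proof}

A closed set can detect regions whose marginal mass is of order \(e^{-t/\eps}\). We must therefore compare \(\varphi_\eps\) with \(\varphi\) on regions that escape to infinity as \(\eps\downarrow0\). There \(\eps\oV\) is of order one, so an error \(c\,\eps\oV\) with an unspecified constant \(c\) would change the rate. The coefficients \(1\) and \(0\) of \(\oV+\oW\) on the two sides of \eqref{eq:potentials} are what we need to obtain.

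We differentiate in \(\eps\). The function \(a=\partial_\eps\varphi_\eps+V\) solves a Poisson equation for the Gibbs sampler of \(P_\eps\), which resamples the two coordinates alternately. If the sampler starts from the law \(\alpha_0\), then
\[
\int a\,d\alpha_0-\int a\,d\mu=\sum_{k\ge0}(D_{2k}+s_{2k}).
\]
Here \(D_n\ge0\) is the relative entropy dissipated in step \(n\), and \(s_n\) is a difference of conditional entropies, which has no sign. For two log-concave marginals we prove
\begin{equation}\label{eq:key}
D_{2k}-D_{2k+2}\ \ge\ d\,\theta(s_{2k}/d),\qquad\theta(r):=e^r-1-r.
\end{equation}
Thus the dissipation decreases, and its decrease controls the unsigned terms. After a summation by parts, the terms \(D_{2k}\) absorb the terms \(s_{2k}\) up to a harmonic sum. This gives a lower bound on \(a\) with only a logarithmic loss, and we integrate it from \(0\) to \(\eps\).

Section~\ref{sec:prelim} reduces Theorem~\ref{thm:ldp} to a tail bound for \(I\). Section~\ref{sec:gibbs} studies the Gibbs sampler and proves \eqref{eq:key}. Sections~\ref{sec:two} and~\ref{sec:one} treat cases \ref{A} and \ref{B}. Appendix~\ref{app:schroedinger} contains the differentiability and truncation arguments, and Appendix~\ref{app:checks} contains elementary estimates for log-concave measures.

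\subsection{Related works}

Besides the compact-set upper bound, BGN prove a matching lower bound when the Kantorovich potentials are unique \cite[Thm.~1.1]{BGN}. Nutz and Wiesel \cite{NW} prove \(L^1\) convergence of the Schr\"odinger potentials under the same uniqueness condition. On compact spaces, they also obtain asymptotics of the form \eqref{eq:borel}. Our proof of the lower bound in \eqref{eq:borel} follows theirs; the new part of Theorem~\ref{thm:ldp} is the upper bound. The full LDPs of Kato \cite{Kato} and of Nilsson and Nyquist \cite{NN}, for dynamical and variable-cost problems, require compactly supported marginals.

Several rates for the potentials are known under additional regularity. L\'opez-Rivera \cite{LR} gives uniform rates on compact sets under convexity assumptions. Gonz\'alez-Sanz, Mordant, and Sheng \cite[Thm.~2.12]{GMS} obtain the rate \(\eps\log(1/\eps)\) in \(L^1(\mu\otimes\nu)\) for a smooth, strongly convex Brenier potential on a bounded domain. Mulcahy and Pal \cite{MP} expand \(\nabla\varphi_\eps\) to first order in \(L^2(\mu)\), assuming two-sided Hessian bounds on \(V,W\) and bounded third and fourth derivatives of \(\varphi\). Local or integral estimates of this kind do not control the exponentially small regions that matter for \eqref{eq:upper}.

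Our argument builds on several earlier ideas. Chewi and Pooladian \cite{CP} exploit the log-concavity of the conditional laws of \(P_\eps\). Lemma~\ref{lem:transport} is a version of the transport inequality with Bregman cost \cite{BL,CE}, with a dimensional term as in \cite{BGG}. The identity \eqref{eq:bregman} and the coupling in Proposition~\ref{prop:dissipation}(b) are adapted from the stability argument of Chiarini, Conforti, Greco, and Tamanini \cite{CCGT}. For the Gibbs sampler with a Gaussian kernel, entropy decay under log-concavity is proved in \cite{CCSW}. Finally, Kolesnikov \cite{Kol} showed that the Hessian metric of a Brenier potential between smooth log-concave measures has nonnegative Bakry--\'Emery curvature. Inequality \eqref{eq:key} can be viewed as a counterpart, for \(\eps>0\), of the resulting convexity of entropy along the heat flow.

\section{The duality gap and a tail criterion}\label{sec:prelim}

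\subsection{Schr\"odinger potentials and the BGN rate}

We use the following facts from \cite[Sect.~1]{NW}. The plan \(P_\eps\) is the only coupling whose density with respect to \(\mu\otimes\nu\) has the form
\begin{equation}\label{eq:density}
\rho_\eps=e^{-I_\eps/\eps},\qquad I_\eps(x,y):=\varphi_\eps(x)+\psi_\eps(y)-x\cdot y .
\end{equation}
The potentials are unique up to opposite additive constants, and we choose the versions that satisfy
\begin{equation}\label{eq:system}
\varphi_\eps(x)=\eps\log\int e^{(x\cdot y-\psi_\eps(y))/\eps}\nu(dy),\qquad
\psi_\eps(y)=\eps\log\int e^{(x\cdot y-\varphi_\eps(x))/\eps}\mu(dx)
\end{equation}
everywhere. These are convex and lower semicontinuous. The conditional laws of \(P_\eps\) are
\[
\pi_x(dy):=\rho_\eps(x,y)\,\nu(dy),\qquad
\pi^y(dx):=\rho_\eps(x,y)\,\mu(dx)=e^{-U(x,y)}dx,
\]
where \(U(x,y):=V(x)+I_\eps(x,y)/\eps\) is convex in \(x\). For \(x\in\Omega_\mu\), the mean of \(\pi_x\) is \(\nabla\varphi_\eps(x)\).

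By \cite[Thm.~1.1]{NW}, for a continuous nonnegative cost in \(L^1(\mu\otimes\nu)\), the normalised Schr\"odinger potentials converge in \(L^1\) to the Kantorovich potentials whenever the latter are unique. They are unique here, because \(\nabla\varphi\) is unique and \(\Omega_\mu\) is connected. Hence, for a suitable choice of constants,
\begin{equation}\label{eq:NW}
\varphi_\eps\to\varphi\ \text{ in }L^1(\mu),\qquad\psi_\eps\to\psi\ \text{ in }L^1(\nu)\qquad(\eps\downarrow0).
\end{equation}

For the quadratic cost, the rate of \cite[Eq.~(4.3)]{BGN} is
\begin{equation}\label{eq:BGN}
I_\Gamma(x,y)=\sup\sum_{i=1}^k x_i\cdot(y_{\sigma(i)}-y_i),\qquad(x_1,y_1):=(x,y).
\end{equation}
The supremum runs over \(k\ge2\), points \((x_i,y_i)\in\Gamma\) for \(2\le i\le k\), and permutations \(\sigma\).

\begin{lemma}[The BGN rate and the duality gap]\label{lem:rates}
We have \(I_\Gamma\le I\). If \(\nu\) is log-concave, then equality holds on \(\supp(\mu)\times\supp(\nu)\).
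\end{lemma}

\begin{proof}
The inequality follows from \(x_i\cdot y_{\sigma(i)}\le\varphi(x_i)+\psi(y_{\sigma(i)})\) and \(I=0\) on \(\Gamma\). For the converse we use Rockafellar's construction (compare \cite[Prop.~4.5]{BGN}). Taking \(\sigma(i)=i+1\) modulo \(k\) gives
\[
I_\Gamma(x,y)+x\cdot y\ \ge\ J(x,y):=\sup\Big[x_k\cdot y+\sum_{i=2}^k y_i\cdot(x_{i-1}-x_i)\Big].
\]
The function \(J\) is a supremum of affine functions, and \(J(x,y)\le\varphi(x)+\psi(y)\).

Let \(x,x'\in\Omega_\mu\) and \((x',y)\in\Gamma\). Choose equally spaced points \(x=x_1,\dots,x_k=x'\), and choose \(y_i\) with \((x_i,y_i)\in\Gamma\) for \(i\ge2\). This is possible because \(\Gamma\) is closed and \(\nabla\varphi\) is locally bounded on \(\Omega_\mu\). Since \(y_i\in\partial\varphi(x_i)\), the sum tends to \(\varphi(x)-\varphi(x')\) as \(k\to\infty\). Therefore \(J(x,y)=\varphi(x)+\psi(y)\). Such pairs \((x,y)\) are dense in \(\Omega_\mu\times\Omega_\nu\). Both sides are convex and lower semicontinuous, so they agree on this open set and on its closure.
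\end{proof}

\subsection{A tail criterion}

The hypothesis of the next proposition is the superlevel-tail condition of \cite[Def.~A.2]{Gwozdz}, stated for \(I\) and with no compact set removed.

\begin{proposition}[Reduction to the tail of the gap]\label{prop:criterion}
Suppose that
\begin{equation}\label{eq:tail}
\limsup_{\eps\downarrow0}\eps\log P_\eps(I\ge t)\le-t\qquad\text{for every }t>0.
\end{equation}
Then all conclusions of Theorem~\ref{thm:ldp} hold.
\end{proposition}

\begin{proof}
If \(t\le\essinf_EI\), then \(P_\eps(E)\le P_\eps(I\ge t)\), because \(P_\eps\ll\mu\otimes\nu\). This proves the upper bound in \eqref{eq:borel}. If \(t>\essinf_EI\), then \(E\cap\{I<t\}\) has positive \(\mu\otimes\nu\)-measure, and
\[
P_\eps(E)\ge e^{-t/\eps}\,(\mu\otimes\nu)(E\cap\{I_\eps<t\}).
\]
By \eqref{eq:NW}, the last factor has positive lower limit. This proves the lower bound.

Let \(\widehat I(z)\) be the supremum of \(\essinf_OI\) over the open neighbourhoods \(O\) of \(z\). This function is lower semicontinuous, and \(\widehat I\ge I\) because \(I\) is lower semicontinuous. Using a countable base of the topology, we see that \(\widehat I=I\) almost everywhere. For open \(O\) and closed \(F\), Lemma~\ref{lem:rates} now gives
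\[
\essinf_OI\le\inf_O\widehat I,\qquad\essinf_FI\ge\inf_F\widehat I\ge\inf_FI_\Gamma .
\]
Thus \eqref{eq:borel} implies \eqref{eq:upper} and the full LDP with rate \(\widehat I\). Under \ref{A}, the function \(I\) is continuous on \(\Omega_\mu\times\Omega_\nu\), and its boundary values are its limits along segments from the interior. Hence \(\widehat I=I\).
\end{proof}

\section{The Gibbs sampler of the entropic plan}\label{sec:gibbs}

In this section we work in the \emph{compact setting}: \(K:=\supp(\mu)\) and \(L:=\supp(\nu)\) are compact, and \(V\) is bounded on \(K\). Whenever \(\nu\) is assumed to be log-concave, we also require \(W\) to be bounded on \(L\). The potentials are then smooth, and \(\rho_\eps\) is bounded above and away from zero on \(K\times L\). These bounds do not enter our estimates. We fix \(\eps>0\), and we write \(h(\omega):=-\int g\log g\,dx\) for the differential entropy of \(\omega=g\,dx\).

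\subsection{The derivative of the potential}

Let \(\alpha_0\) be a probability measure on \(K\) with bounded density. Define a Markov chain by
\[
Z_0\sim\alpha_0,\qquad Z_{2k+1}\sim\pi_{Z_{2k}},\qquad Z_{2k+2}\sim\pi^{Z_{2k+1}}.
\]
Let \(\alpha_n\) be the law of \(Z_n\). Let \(f_n\) be its density with respect to \(\mu\) for even \(n\), and with respect to \(\nu\) for odd \(n\). Each value of \(f_{n+1}\) is an average of \(f_n\), so \(\|f_n\|_\infty\le\|f_0\|_\infty\). Since \(\rho_\eps\) is bounded away from zero, so is \(f_n\) for \(n\ge1\), and \(f_n\to1\) uniformly. Put
\[
H_n:=\int\log f_n\,d\alpha_n,\qquad D_n:=H_n-H_{n+1}.
\]
The relative entropies \(H_n\) decrease to zero. For even \(n\), the conditional law of \(Z_n\) given \(Z_{n+1}=y\) is \(\omega_n^y:=f_n\pi^y/f_{n+1}(y)\). Consequently,
\begin{equation}\label{eq:Dn}
D_n=\int\KL(\omega_n^y\|\pi^y)\,\alpha_{n+1}(dy).
\end{equation}
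For even \(n\), we also define
\[
s_n:=\int\big(h(\omega_n^y)-h(\pi^y)\big)\,\alpha_{n+1}(dy).
\]

By Lemma~\ref{lem:C1}, the potentials can be normalised so that they are continuously differentiable in \(\eps\). We set \(a:=\partial_\eps\varphi_\eps+V\).

\begin{lemma}[Representation of the derivative]\label{lem:representation}
We have
\[
\int a\,d\alpha_0-\int a\,d\mu=\sum_{k\ge0}(D_{2k}+s_{2k}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:density},
\begin{equation}\label{eq:score}
\eps\,\partial_\eps\log\rho_\eps(x,y)=U(x,y)-a(x)-\partial_\eps\psi_\eps(y).
\end{equation}
The marginals of \(P_\eps\) do not depend on \(\eps\), so this function has mean zero under every \(\pi_x\) and every \(\pi^y\). For even \(n\), it therefore has mean zero at both \((Z_n,Z_{n+1})\) and \((Z_{n+2},Z_{n+1})\). Subtracting, we obtain
\[
\int a\,d\alpha_n-\int a\,d\alpha_{n+2}
=\int\Big(\int U(\cdot,y)\,d(\omega_n^y-\pi^y)\Big)\alpha_{n+1}(dy).
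\]
Since \(\pi^y=e^{-U(\cdot,y)}dx\), the inner integral equals \(\KL(\omega_n^y\|\pi^y)+h(\omega_n^y)-h(\pi^y)\). Thus the right-hand side is \(D_n+s_n\). We sum over even \(n\) and use \(f_n\to1\).
\end{proof}

\subsection{Transport inequalities and entropy dissipation}

For \(x,x'\in K\), formula \eqref{eq:density} gives
\begin{equation}\label{eq:bregman}
B(x',x):=\frac{\varphi_\eps(x')-\varphi_\eps(x)-\nabla\varphi_\eps(x)\cdot(x'-x)}{\eps}=\KL(\pi_x\|\pi_{x'}).
\end{equation}
For probability measures \(\beta,\alpha\) on \(K\), let
\[
\cT(\beta,\alpha):=\min\big\{\E\,B(X',X):X'\sim\beta,\ X\sim\alpha\big\}.
\]
For measures on \(L\), we define \(\cT\) in the same way with \(\psi_\eps\) in place of \(\varphi_\eps\). The cost \(\cT\) is not symmetric, and the order of its arguments will matter. It is jointly convex under mixtures \cite[Thm.~4.8]{Villani}: for random probability measures \(\beta,\alpha\),
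\begin{equation}\label{eq:mixture}
\cT(\E\beta,\E\alpha)\le\E\,\cT(\beta,\alpha).
\end{equation}
Recall that \(\theta(r)=e^r-1-r\) is convex and nonnegative.

\begin{lemma}[Dimensional transport inequality]\label{lem:transport}
Let \(y\in L\), and let \(\omega\) be a probability measure on \(K\) with bounded density. Then
\[
\cT(\omega,\pi^y)+d\,\theta\Big(\frac{h(\omega)-h(\pi^y)}{d}\Big)\le\KL(\omega\|\pi^y).
\]
\end{lemma}

\begin{proof}
Write \(m:=\pi^y\), \(U:=U(\cdot,y)\), and \(\Delta:=h(\omega)-h(m)\). Let \(S\) be the Brenier map from \(m\) to \(\omega\), and let \(m_t:=((1-t)\mathrm{id}+tS)_\#m\), which is supported in \(K\). By McCann's change of variables formula \cite[Sect.~4]{McCann}, \(m_t\) has a density and
\[
h(m_t)-h(m)=\int\log\det\big((1-t)\mathrm{Id}+t\nabla S\big)\,dm,\qquad0\le t\le1.
\]
Here the Alexandrov derivative \(\nabla S\) is positive definite \(m\)-almost everywhere. The function \(r\mapsto\log(1-t+te^r)\) is convex. We apply Jensen's inequality to the logarithms of the eigenvalues of \(\nabla S\), and then to \(m\), to get
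\[
h(m_t)-h(m)\ge d\log(1-t+te^{\Delta/d}).
\]
On the other hand, \(\KL(m_t\|m)\ge0\) means that \(h(m_t)-h(m)\le\int U\,d(m_t-m)\). Up to an affine function, \(U\) is the sum of the convex function \(V\) and the smooth function \(\varphi_\eps/\eps\). Hence, as \(t\downarrow0\),
\[
\int U\,d(m_t-m)\le t\int U\,d(\omega-m)-t\int B(S(x),x)\,m(dx)+o(t).
\]
We combine these inequalities, divide by \(t\), and let \(t\downarrow0\). Since \(\int U\,d(\omega-m)=\KL(\omega\|m)+\Delta\), the result is
\[
d\,(e^{\Delta/d}-1)\le\KL(\omega\|m)+\Delta-\cT(\omega,m).\qedhere
\]
\end{proof}

\begin{proposition}[Dissipation inequalities]\label{prop:dissipation}
Let \(n\ge0\) be even.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item We have \(\cT(\alpha_n,\alpha_{n+2})+d\,\theta(s_n/d)\le D_n\).
\item For every probability measure \(\beta\) on \(K\) with bounded density,
\[
H_{n+1}+\cT(\beta,\alpha_{n+2})\le\KL(\beta\|\mu)+\cT(\beta,\alpha_n).
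\]
In particular, for every integer \(m\ge0\),
\begin{equation}\label{eq:summable}
\sum_{j\ge m}H_{2j+1}\le\cT(\mu,\alpha_{2m}).
\end{equation}
\item If \(\nu\) is also log-concave, then \(D_{n+2}\le\cT(\alpha_n,\alpha_{n+2})\). Consequently, \eqref{eq:key} holds.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The averages of \(\omega_n^y\) and \(\pi^y\) over \(y\sim\alpha_{n+1}\) are \(\alpha_n\) and \(\alpha_{n+2}\). We apply Lemma~\ref{lem:transport} to \(\omega_n^y\) and integrate, using \eqref{eq:Dn}, \eqref{eq:mixture}, and the convexity of \(\theta\).

(b) Let \((X',X)\) be optimal for \(\cT(\beta,\alpha_n)\). Given this pair, draw \(Y\) from \(\pi_X\), so that \(Y\sim\alpha_{n+1}\). Let \(Q\) be the law of \((X',Y)\). We condition first on \(X'\). The chain rule, the convexity of relative entropy, and \eqref{eq:bregman} give
\[
\KL(Q\|P_\eps)\le\KL(\beta\|\mu)+\E\,\KL(\pi_X\|\pi_{X'})=\KL(\beta\|\mu)+\cT(\beta,\alpha_n).
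\]
We now condition on \(Y\). The conditional law \(Q^y\) of \(X'\) has bounded density, so Lemma~\ref{lem:transport} and \eqref{eq:mixture} give
\[
\KL(Q\|P_\eps)=H_{n+1}+\E\,\KL(Q^Y\|\pi^Y)\ge H_{n+1}+\cT(\beta,\alpha_{n+2}).
\]
This proves the first claim. For \eqref{eq:summable}, take \(\beta=\mu\) and sum over even \(n\ge2m\).

(c) If \(\nu\) is log-concave, then Lemma~\ref{lem:transport} and part (b) also hold with the two coordinates exchanged. Part (b) at time \(n+1\), with \(\beta=\alpha_{n+3}\), gives
\[
D_{n+2}=H_{n+2}-H_{n+3}\le\cT(\alpha_{n+3},\alpha_{n+1}).
\]
Let \((X',X)\) be optimal for \(\cT(\alpha_n,\alpha_{n+2})\). Then \(\E\pi_X=\alpha_{n+3}\) and \(\E\pi_{X'}=\alpha_{n+1}\). By \eqref{eq:mixture}, Lemma~\ref{lem:transport} on \(L\), and \eqref{eq:bregman},
\[
\cT(\alpha_{n+3},\alpha_{n+1})\le\E\,\cT(\pi_X,\pi_{X'})\le\E\,\KL(\pi_X\|\pi_{X'})=\cT(\alpha_n,\alpha_{n+2}).
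\]
Together with (a), this yields \eqref{eq:key}.
\end{proof}

\begin{remark}
Part (a) places the earlier law first in \(\cT\), whereas the bound on the dissipation from part (b) places the later law first. One step of the chain reverses the order. This is why \eqref{eq:key} compares dissipations two steps apart.
\end{remark}

\subsection{A one-sided bound on the derivative}

For \(x\in K\), put \(T(x):=\int B(x',x)\,\mu(dx')\).

\begin{proposition}[Logarithmic lower bound]\label{prop:one-sided}
If \(\mu\) and \(\nu\) are log-concave, then
\[
a(x)\ge\int a\,d\mu-d\log(1+T(x))-4d\qquad\text{for all }x\in\Omega_\mu.
\]
\end{proposition}

\begin{proof}
Start the chain from any \(\alpha_0\) with bounded density. Put \(\tau:=\cT(\mu,\alpha_0)\) and \(\delta_k:=D_{2k}-D_{2k+2}\), which is nonnegative by \eqref{eq:key}. We have \(D_{2k}=\sum_{j\ge k}\delta_j\) and \(H_{2j+1}\ge\sum_{k>j}D_{2k}\). Hence, by \eqref{eq:summable},
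\[
\sum_{k\ge0}(k+1)\delta_k=\sum_{k\ge0}D_{2k},\qquad
\sum_{k\ge0}\frac{k(k+1)}2\,\delta_k=\sum_{k\ge0}kD_{2k}\le\tau.
\]
Let \(M:=\lfloor\tau\rfloor+1\) and \(w_k:=(k+1)\big(1+\frac k{M+1}\big)\). Then
\[
\sum_{k\ge0}w_k\delta_k\le\sum_{k\ge0}D_{2k}+2,\qquad
\sum_{k\ge0}\frac1{w_k}=\frac{M+1}M\sum_{i=1}^M\frac1i\le\log M+2.
\]
For \(w\ge1\) and \(r\in\R\), we have \(w\theta(r)+r\ge-1/w\). Indeed, this is clear for \(w=1\), and for \(w>1\) the minimum over \(r\) is \(-1-(w-1)\log(1-1/w)\ge-1/w\). By \eqref{eq:key}, it follows that \(w_k\delta_k+s_{2k}\ge-d/w_k\). Lemma~\ref{lem:representation} now gives
\[
\int a\,d\alpha_0-\int a\,d\mu\ge\sum_{k\ge0}(w_k\delta_k+s_{2k})-2\ge-d\log(1+\tau)-4d.
\]
The product coupling shows that \(\tau\le\int T\,d\alpha_0\). Finally, let \(\alpha_0\) be \(\mu\) conditioned on a ball that shrinks to \(x\). The claim follows because \(a\) and \(T\) are continuous at \(x\).
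\end{proof}

\section{Two log-concave marginals}\label{sec:two}

In this section, \(c\) denotes an absolute constant that may change from line to line. We first prove \eqref{eq:two-sided} in the compact setting and then remove this restriction.

\subsection{The bounds in the compact setting}

The statement \eqref{eq:two-sided} is invariant under translations of either marginal. It is also invariant under \((x,y,\eps)\mapsto(rx,r'y,rr'\eps)\) for \(r,r'>0\), by \eqref{eq:density}. By Borell's lemma \cite{Borell}, there is an absolute constant \(c_0>0\) such that every centred log-concave measure with \(\sigma_\mu=c_0\) satisfies \(\int e^{|x|}d\mu\le e\). We may therefore assume that
\begin{equation}\label{eq:normalised}
\mu,\nu\text{ are centred},\qquad\sigma_\mu=\sigma_\nu=c_0,\qquad\int e^{|x|}d\mu\le e,\qquad\int e^{|y|}d\nu\le e.
\end{equation}
Since \(N\ge2\), it is enough to prove \eqref{eq:two-sided} with \(N\) replaced by
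\[
N_\eps=N_\eps(x,y):=1+d+1/\eps+\oV(x)+\oW(y).
\]
We need the following crude estimates, which are proved in Appendix~\ref{app:checks}.

\begin{lemma}[Polynomial estimates]\label{lem:polynomial}
In the compact setting, assume \ref{A} and \eqref{eq:normalised}. Let \(x\in\Omega_\mu\) and \(n:=1+d+1/\eps+\oV(x)\). Then
\[
\KL(P_\eps\|\mu\otimes\nu)\le d\log(1+1/\eps)+5d,\qquad1+T(x)\le n^{10},\qquad\int\oW\,d\pi_x\le25n^2 .
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in \eqref{eq:two-sided}]
Let \(b:=\partial_\eps\psi_\eps+W\). Integrating \eqref{eq:score} against \(P_\eps\) gives
\[
\int a\,d\mu+\int b\,d\nu=\int V\,d\mu+\int W\,d\nu-\KL(P_\eps\|\mu\otimes\nu).
\]
Fix \((x,y)\in\Omega_\mu\times\Omega_\nu\). We apply Proposition~\ref{prop:one-sided} and Lemma~\ref{lem:polynomial} to both coordinates and obtain
\[
a(x)+b(y)\ge\min V+\min W-c\,d\log N_\eps .
\]
Equivalently, for every \(\eps>0\),
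\[
\partial_\eps I_\eps(x,y)\ge-\oV(x)-\oW(y)-c\,d\log N_\eps .
\]
By \eqref{eq:system}, the potentials are Lipschitz uniformly in \(\eps\). Hence \eqref{eq:NW} implies that \(I_\eps(x,y)\to I(x,y)\) as \(\eps\downarrow0\). For \(\eps'\le\eps\) we have \(N_{\eps'}\le(\eps/\eps')N_\eps\), and so \(\int_0^\eps\log N_{\eps'}\,d\eps'\le\eps(1+\log N_\eps)\). Integration from \(0\) to \(\eps\) yields
\[
I_\eps(x,y)-I(x,y)\ge-\eps\big(\oV(x)+\oW(y)+c\,d\log N_\eps\big).
\]
Since \(p_\eps=e^{-I_\eps/\eps-V-W}\), this is the required bound.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:two-sided}]
The function \(R:=p_\eps e^{I/\eps}\) is a product of a function of \(x\) and a function of \(y\), and \(R\ge p_\eps\). Therefore
\begin{equation}\label{eq:cross}
R(x,y)R(x',y')=R(x,y')R(x',y)\ge p_\eps(x,y')\,p_\eps(x',y).
\end{equation}
Fix \((x,y)\) and write \(N_\eps=N_\eps(x,y)\). Let
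\[
E:=\Omega_\mu\cap\{\oV\le50N_\eps^2\},\qquad E':=\Omega_\nu\cap\{\oW\le50N_\eps^2\}.
\]
By Lemma~\ref{lem:polynomial} and Markov's inequality, \(\pi_x(E')\ge\frac12\) and \(\pi^y(E)\ge\frac12\). Integrating \eqref{eq:cross} over \((x',y')\in E\times E'\), we get
\[
R(x,y)\int_{E\times E'}R\ \ge\ \tfrac14\,e^{-V(x)-W(y)}.
\]
By the upper bound, \(R\le N_\eps^{cd}e^{-\min V-\min W}\) on \(E\times E'\). By Lemma~\ref{lem:logconcave}(b), this set has volume at most \(N_\eps^{cd}e^{\min V+\min W}\). Thus the integral is at most \(N_\eps^{cd}\), and the claim follows.
\end{proof}

\subsection{Proof of the main results for two log-concave marginals}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Let \(\mu_j\) and \(\nu_j\) be \(\mu\) and \(\nu\) conditioned on \(\{V\le j\}\) and \(\{W\le j\}\). For large \(j\), these measures are log-concave and belong to the compact setting, so they satisfy \eqref{eq:two-sided}. Conditioning does not change \(\oV,\oW\) on these sets, and the normalising constants and covariances converge. By Lemma~\ref{lem:truncation}, the entropic plans converge weakly, and the duality gaps converge locally uniformly on \(\Omega_\mu\times\Omega_\nu\). We test the bounds on the densities against nonnegative functions in \(C_c(\Omega_\mu\times\Omega_\nu)\) and let \(j\to\infty\). This gives \eqref{eq:two-sided} almost everywhere, and hence everywhere by continuity.

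For (ii), put \(r:=1+t/\eps\) and \(M:=1+d+(\sigma_\mu\sigma_\nu+t)/\eps\ge r\). By Lemma~\ref{lem:logconcave}(b), the complement of \(\{\oV\le r\}\times\{\oW\le r\}\) has \(P_\eps\)-measure at most \(2r^de^{-t/\eps}\). The product set itself has volume at most \(e^2r^{2d}e^{\min V+\min W}\), and \(N\le3M\) on it. By (i),
\[
P_\eps(I\ge t)\le\big(2M^d+e^2M^{2d}(3M)^{\kappa d}\big)e^{-t/\eps}.
\]
Since \(M\ge2\), we obtain \eqref{eq:tail-quant} after enlarging \(\kappa\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp} under \ref{A}]
The bound \eqref{eq:tail-quant} implies \eqref{eq:tail}, so Proposition~\ref{prop:criterion} applies.
\end{proof}

\section{One log-concave marginal}\label{sec:one}

We now assume \ref{B} and put \(\gamma:=\frac1p+\frac1q<1\). Only parts (a) and (b) of Proposition~\ref{prop:dissipation} are available. They give a larger error, which the tail assumption makes negligible. In this section, \(A\) denotes a constant that depends only on \(d,p,q,c_1\), and an upper bound for the integrals in \ref{B}. It may change from line to line.

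\subsection{Averages over exponentially small sets}

On \(\Omega_\mu\), define \(u_\eps:=\varphi_\eps+\eps V-\varphi\). We write \(\langle u\rangle_E\) for the \(\mu\)-average of \(u\) over \(E\).

\begin{proposition}[Comparison of averages]\label{prop:averages}
Let \(0<\eps\le1\) and \(\ell\ge1\). Let \(E,E'\subset\Omega_\mu\) be compact sets of \(\mu\)-measure at least \(e^{-\ell}\). Then
\[
\langle u_\eps\rangle_E-\langle u_\eps\rangle_{E'}\le\eps\log\frac1{\mu(E)}+\eta(\eps,\ell),
\qquad
\eta(\eps,\ell):=A\Big(\eps\sqrt\ell+\sqrt{\eps\ell^\gamma}\,\log\frac{2\ell}\eps\Big).
\]
\end{proposition}

\begin{proof}
The truncated marginals of Lemma~\ref{lem:truncation} satisfy \ref{B} uniformly for large \(j\). By that lemma, we may work in the compact setting.

Start the chain from \(\alpha_0:=\mu(\cdot\,|E)\). Then \(H_0=\log(1/\mu(E))\le\ell\), and \(f_n\le e^\ell\) for all \(n\). In particular, \(\alpha_{2m}(|x|>r)\le Ae^{\ell-c_1r^p}\), and a similar bound holds at odd times. Together with Jensen's inequality, this gives
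\[
\|Z_{2m}\|_{L^4}\le A\ell^{1/p},\qquad\|\nabla\varphi_\eps(Z_{2m})\|_{L^4}\le\|Z_{2m+1}\|_{L^4}\le A\ell^{1/q}.
\]
The same bounds hold for the chain started from \(\mu\). By convexity,
\[
\eps B(x',x)\le(\nabla\varphi_\eps(x')-\nabla\varphi_\eps(x))\cdot(x'-x).
\]
We use a maximal coupling \((X',X)\) of \(\mu\) and \(\alpha_{2m}\). By Pinsker's inequality, \(X'\neq X\) has probability at most \(\min\{1,H_{2m}\}^{1/2}\). H\"older's inequality with exponents \(4,4,2\) therefore yields
\[
\cT(\mu,\alpha_{2m})\le\tau\min\{1,H_{2m}\}^{1/4},\qquad\tau:=A\ell^\gamma/\eps\ge2.
\]
We apply \eqref{eq:summable} twice. For \(m\ge1\),
\[
mH_{2m}\le\sum_{j<m}H_{2j+1}\le\tau,\qquad
mH_{4m}\le\sum_{m\le j<2m}H_{2j+1}\le\tau\min\{1,\tau/m\}^{1/4}.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{2m\le k<4m}\sqrt{D_{2k}}\le\sqrt{2mH_{4m}}\le\sqrt{2\tau}\,\min\{1,\tau/m\}^{1/8}.
\]
Summing over \(m=1,2,4,\dots\) and using \(D_0,D_2\le\ell\), we obtain
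\begin{equation}\label{eq:roots}
\sum_{k\ge0}\sqrt{2d\,D_{2k}}\le\Lambda(\eps):=A\Big(\sqrt\ell+\sqrt{\ell^\gamma/\eps}\,\log\frac{2\ell}\eps\Big).
\end{equation}

We have \(2\theta(r)\ge r^2\) for \(r\ge0\), and \(2\theta(r)\ge(e^r-1)^2=(\theta(r)+r)^2\) for \(r\le0\). Since \(d\,\theta(s_{2k}/d)\le D_{2k}\) by Proposition~\ref{prop:dissipation}(a), it follows that
\[
-\sqrt{2d\,D_{2k}}\le D_{2k}+s_{2k}\le D_{2k}+\sqrt{2d\,D_{2k}}.
\]
Lemma~\ref{lem:representation}, \eqref{eq:roots}, and \(\sum_kD_{2k}\le H_0\) now give
\[
-\Lambda(\eps)\le\langle a\rangle_E-\int a\,d\mu\le\log\frac1{\mu(E)}+\Lambda(\eps).
\]
We use the upper bound for \(E\) and the lower bound for \(E'\). As \(a=\partial_\eps u_\eps\), this gives
\[
\partial_\eps\big(\langle u_\eps\rangle_E-\langle u_\eps\rangle_{E'}\big)\le\log\frac1{\mu(E)}+2\Lambda(\eps)\qquad(0<\eps\le1).
\]
The difference of the averages tends to zero as \(\eps\downarrow0\), by \eqref{eq:NW}. Integrating from \(0\) to \(\eps\), with \(E,E',\ell\) fixed, completes the proof.
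\end{proof}

\subsection{The tail of the duality gap}

\begin{proof}[Proof of Theorem~\ref{thm:ldp} under \ref{B}]
We verify \eqref{eq:tail}. Fix \(t,\delta>0\) and a closed ball \(E_0\subset\Omega_\mu\), and normalise \(\varphi_\eps\) so that \(\langle u_\eps\rangle_{E_0}=0\). Since \(\gamma<1\), we have \(\eta(\eps,t/\eps)\to0\). Let \(\eps\le\min\{1,t\}\) be so small that
\[
\mu(E_0)\ge e^{-t/\eps},\qquad\eta(\eps,t/\eps)+\eps\log\frac1{\mu(E_0)}<\delta.
\]
We claim that
\begin{equation}\label{eq:levels}
\mu(u_\eps\le-\delta)\le e^{-t/\eps},\qquad\mu(u_\eps\ge r+\delta)\le e^{-r/\eps}\quad(0\le r\le t).
\end{equation}
If either inequality failed, the corresponding level set would contain a compact set \(E\subset\Omega_\mu\) whose measure exceeds the stated bound. This contradicts Proposition~\ref{prop:averages} with \(\ell=t/\eps\), applied to the pair \((E_0,E)\) in the first case and to \((E,E_0)\) in the second.

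Let \((X^\star,Y)\sim P^\star\). Given this pair, draw \(X\) from \(\pi^Y\), so that \((X,Y)\sim P_\eps\). We have \(I(X^\star,Y)=0\) and
\[
\eps U(x,y)=I(x,y)+u_\eps(x)+(\psi_\eps-\psi)(y).
\]
With \(G:=U(X,Y)-\min U(\cdot,Y)\ge0\), it follows that
\[
I(X,Y)\le\eps G+u_\eps(X^\star)-u_\eps(X).
\]
Let \(0<\lambda<1\). Since \(\pi^Y\) is log-concave, Lemma~\ref{lem:logconcave}(a) gives
\[
\E[e^{\lambda G}\mid X^\star,Y]\le(1-\lambda)^{-d}.
\]
By \eqref{eq:levels}, the variable \(\xi:=\min\{t,(u_\eps(X^\star)-\delta)_+\}\) satisfies \(\E e^{\lambda\xi/\eps}\le(1-\lambda)^{-1}\). If \(I(X,Y)\ge t\) and \(u_\eps(X)>-\delta\), then \(\eps G+\xi\ge t-2\delta\). By \eqref{eq:levels} and Markov's inequality,
\[
P_\eps(I\ge t)\le e^{-t/\eps}+(1-\lambda)^{-d-1}e^{-\lambda(t-2\delta)/\eps}.
\]
We let \(\eps\downarrow0\), and then \(\lambda\uparrow1\) and \(\delta\downarrow0\). This proves \eqref{eq:tail}, and Proposition~\ref{prop:criterion} applies.
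\end{proof}

\begin{remark}
For two marginals with Gaussian tails, \(\gamma=1\), and the error \(\eta(\eps,t/\eps)\) no longer vanishes. Theorem~\ref{thm:bounds} covers these and heavier tails when both marginals are log-concave. We do not know whether one log-concave marginal suffices in this range.
\end{remark}

\appendix

\section{Schr\"odinger facts}\label{app:schroedinger}

\begin{lemma}[Differentiability in \(\eps\)]\label{lem:C1}
In the compact setting, normalise the potentials by \(\int\varphi_\eps\,d\mu=0\). Then \(\eps\mapsto(\varphi_\eps,\psi_\eps)\) is a \(C^1\) map from \((0,\infty)\) to \(C(K)\times C(L)\).
\end{lemma}

\begin{proof}
Let \(S_\eps:C(K)\to C(K)\) be the composition of the two transforms in \eqref{eq:system}. The map \((\eps,f)\mapsto S_\eps(f)\) is \(C^1\), and \(S_\eps\) commutes with the addition of constants. If \(S_\eps(f)=f+r\) with \(r\in\R\), then the measure built from \(f\) and its transform as in \eqref{eq:density} has marginals \(e^{r/\eps}\mu\) and \(\nu\), so \(r=0\). Hence \(\varphi_\eps\) is the unique fixed point of \(S_\eps\) in \(C(K)/\R\).

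The derivative of \(S_\eps\) at \(\varphi_\eps\) is the Markov operator with kernel \(x\mapsto\int\pi^y\,\pi_x(dy)\). This kernel dominates a fixed positive multiple of \(\mu\), so the operator is a strict contraction in the oscillation norm. The implicit function theorem on \(C(K)/\R\) gives the claim for \(\varphi_\eps\), and \eqref{eq:system} gives it for \(\psi_\eps\).
\end{proof}

Let \(\mu_j:=\mu(\cdot\,|V\le j)\). Let \(\nu_j:=\nu(\cdot\,|W\le j)\) in case \ref{A}, and \(\nu_j:=\nu(\cdot\,|\,|y|\le j)\) in case \ref{B}. A superscript \(j\) marks the objects associated with \((\mu_j,\nu_j)\). Every compact subset of \(\Omega_\mu\) lies in \(\Omega_{\mu_j}\) for large \(j\).

\begin{lemma}[Truncation]\label{lem:truncation}
Fix \(\eps>0\). As \(j\to\infty\), \(P^j_\eps\to P_\eps\) weakly. After the addition of suitable constants, \(\varphi^j_\eps\to\varphi_\eps\) and \(\varphi^j\to\varphi\) locally uniformly on \(\Omega_\mu\). In case \ref{A}, \(I^j\to I\) locally uniformly on \(\Omega_\mu\times\Omega_\nu\).
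\end{lemma}

\begin{proof}
The squared \(L^2(\mu_j)\) norms of \(\nabla\varphi^j\) and \(\nabla\varphi^j_\eps\) are at most \(\int|y|^2d\nu_j\), which is bounded in \(j\). The densities of \(\mu_j\) are eventually bounded away from zero on each compact subset of \(\Omega_\mu\). By convexity, both sequences of potentials are therefore locally uniformly Lipschitz on \(\Omega_\mu\). We normalise them at a fixed point. The plans \(P^j_\eps\) are tight, so it suffices to identify subsequential limits.

Suppose that \(\varphi^j\to\widetilde\varphi\). The gradients then converge almost everywhere, so \((\nabla\widetilde\varphi)_\#\mu=\nu\). By uniqueness of the Brenier map, \(\widetilde\varphi-\varphi\) is constant on \(\Omega_\mu\).

Suppose next that \(\varphi^j_\eps\to\widetilde\varphi_\eps\) and \(P^j_\eps\to P\), so that \(P\in\Pi(\mu,\nu)\). The measures \(e^{(\varphi^j_\eps(x)-x\cdot y)/\eps}P^j_\eps\) have the form \(\mu_j\otimes\zeta_j\). They converge vaguely on \(\Omega_\mu\times\R^d\) to \(e^{(\widetilde\varphi_\eps(x)-x\cdot y)/\eps}P\), which therefore has the form \(\mu\otimes\zeta\). The second marginal constraint gives
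\[
\nu(dy)=\Big(\int e^{(x\cdot y-\widetilde\varphi_\eps(x))/\eps}\mu(dx)\Big)\zeta(dy).
\]
Hence \(P\) has a density of the form \eqref{eq:density}. It follows that \(P=P_\eps\) and that \(\widetilde\varphi_\eps-\varphi_\eps\) is constant on \(\Omega_\mu\).

In case \ref{A}, the argument for \(\varphi^j\) also applies to \(\psi^j\). Thus \(I^j-r_j\to I\) locally uniformly for some constants \(r_j\). For almost every \(x\in\Omega_\mu\), we have \(\nabla\varphi^j(x)\to\nabla\varphi(x)\in\Omega_\nu\) and \(I^j(x,\nabla\varphi^j(x))=0=I(x,\nabla\varphi(x))\) for large \(j\). Therefore \(r_j\to0\).
\end{proof}

\section{Verifications for log-concave measures}\label{app:checks}

\begin{lemma}[Standard consequences of log-concavity]\label{lem:logconcave}
Let \(\mu=e^{-V}dx\) be log-concave on \(\R^d\).
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item For \(0\le\lambda<1\), \(\int e^{\lambda\oV}d\mu\le(1-\lambda)^{-d}\). Moreover, \(\int\oV\,d\mu\le d\).
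\item For \(r\ge1\), \(\mu(\oV>r)\le r^de^{1-r}\), and \(\{\oV\le r\}\) has volume at most \(r^de^{1+\min V}\).
\item If \(\mu\) is centred and \(\int e^{|z|}d\mu\le e\), then \(|x|\le\oV(x)+4d\) for all \(x\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(x_0\) minimise \(V\). For \(0<t\le1\), convexity gives \(\oV(x_0+t(x-x_0))\le t\oV(x)\). Hence
\[
\int e^{-t\oV}dx\le t^{-d}\int e^{-\oV}dx=t^{-d}e^{\min V}.
\]
The choice \(t=1-\lambda\) gives the first claim in (a). The second follows from Jensen's inequality as \(\lambda\downarrow0\). The choice \(t=1/r\) and Markov's inequality give (b).

For (c), we use \(V(\frac{x+z}2)\le V(z)+\frac12\oV(x)\), a change of variables, and Jensen's inequality:
\[
e\ge\int e^{|z|}d\mu\ge2^{-d}e^{-\oV(x)/2}\int e^{|x+z|/2}\mu(dz)\ge2^{-d}e^{(|x|-\oV(x))/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polynomial}]
Since \(e^r\ge1+r^2\) for \(r\ge0\), both marginals have second moment at most \(2\). Thus
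\[
\int\varphi_\eps\,d\mu+\int\psi_\eps\,d\nu=\int x\cdot y\,dP_\eps-\eps\,\KL(P_\eps\|\mu\otimes\nu)\le2.
\]
Jensen's inequality in \eqref{eq:system} gives \(\varphi_\eps(x)\ge-\int\psi_\eps\,d\nu\). Hence
\begin{equation}\label{eq:jensen}
\int\varphi_\eps\,d\mu-\varphi_\eps(x)\le2,\qquad
\int\log\rho_\eps(z,y)\,\mu(dz)\ge\log\rho_\eps(x,y)-\frac{x\cdot y+2}\eps .
\end{equation}
Let \(0<t\le1\), and let \(g:=\rho_\eps(\cdot,y)e^{-V}\), which is a log-concave probability density. Then
\begin{align*}
1=t^d\int g((1-t)x+tz)\,dz
&\ge t^dg(x)^{1-t}\int g(z)^t\,dz\\
&\ge t^d\rho_\eps(x,y)^{1-t}e^{-\oV(x)}\int\rho_\eps(z,y)^t\,\mu(dz).
\end{align*}
By Jensen's inequality and \eqref{eq:jensen}, we conclude that
\begin{equation}\label{eq:dilation}
\log\rho_\eps(x,y)\le\oV(x)+d\log\frac1t+\frac t\eps\,(x\cdot y+2).
\end{equation}
For the first estimate, take \(t=\eps/(1+\eps)\), integrate \eqref{eq:dilation} against \(P_\eps\), and use Lemma~\ref{lem:logconcave}(a).

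Next, put \(J:=\KL(\pi_x\|\nu)\) and \(m:=\int|y|\,d\pi_x\). The entropy inequality \(\int f\,d\pi_x\le J+\log\int e^fd\nu\), together with \eqref{eq:normalised} and Lemma~\ref{lem:logconcave}(a), gives
\[
m\le J+1,\qquad\int\oW\,d\pi_x\le2J+2d\log2.
\]
We have \(n\ge2\), and \(|x|\le4n\) by Lemma~\ref{lem:logconcave}(c). Integrating \eqref{eq:dilation} against \(\pi_x\) with \(t=1/(8n^2)\), we get
\[
J\le n+d\log(8n^2)+\frac{4nm+2}{8n}\le n+5n^2+\frac{J+1}2+\frac18 .
\]
Thus \(J+1\le12n^2\), and the third estimate follows. Finally, \(|\nabla\varphi_\eps(x)|\le m\le12n^2\), so \eqref{eq:jensen} yields
\[
T(x)=\frac1\eps\Big(\int\varphi_\eps\,d\mu-\varphi_\eps(x)+x\cdot\nabla\varphi_\eps(x)\Big)\le n(2+48n^3).
\]
Therefore \(1+T(x)\le64n^4\le n^{10}\).
\end{proof}

\end{document}
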